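\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\pos}{\mathbf{pos}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LN}{\mathtt{LN}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Im}{\operatorname{Im}}

\title{Explaining the smooth positional geometry of trained Transformers\\ via deleting positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average the hidden states of a trained transformer over many inputs, one position at a time. Song and Zhong found that the resulting vectors $\pos_t$ trace a smooth curve of low rank and low frequency. They derived the last two properties from smoothness, but did not derive smoothness itself. We prove that training produces it. Consider a causal softmax transformer of any fixed depth, with bounded weights and learned positional embeddings, trained on length-$T$ windows of a stationary aperiodic hidden Markov source. Away from the ends of the window, in every layer,
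\[
\norm{\Delta^m \pos_t}\le (Bm/T)^m\qquad (1\le m\le T/B),
\]
where $B$ depends on the training time but not on $T$. Hence $O(\log(1/\eps))$ low-frequency sinusoids reproduce the curve to accuracy $\eps$, and its singular values decay exponentially. This holds for gradient descent and Adam, at finite width and length, and on out-of-distribution inputs. The growth in $m$ is optimal. The same estimate holds at every nondegenerate local minimizer, on any interval where the embeddings have no jump. The proof deletes positions from the window and continues the training run analytically in the deletion pattern.
\end{abstract}

\section{Introduction}

Transformers such as GPT-2 keep a table of $T$ trainable vectors, one per position. Its rows are separate parameters, and no penalty asks neighboring rows to be close. Yet \cite{SZ} found that after training the mean hidden state moves along a smooth curve as the position advances. The curve occupies about ten dimensions, is concentrated on low frequencies, appears in nearly all layers, and survives a change of dataset.

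Theorem~1 of \cite{SZ} shows that low rank and low frequency follow if high-order finite differences of the Gram matrix are bounded. The question left open is why training should produce such bounds. We answer it for deep transformers with bounded weights.
\begin{enumerate}
\item Training from a zero table gives bounds on finite differences of every order, of the kind an analytic function satisfies. They hold in every layer and are uniform in $T$ (Theorem~\ref{thm:train}).
\item A nondegenerate local minimizer, however it was found, satisfies the same bounds between its jumps (Theorem~\ref{thm:min}).
\item These bounds give rank $O(\log(1/\eps))$ at accuracy $\eps$, carried by the lowest frequencies (Corollary~\ref{cor:rank}).
\end{enumerate}
We do not linearize the network or pass to a limit, and all of its weights may be trained together with the table.

\subsection{Transformers with a learned table}

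Let $P=(p_1,\dots,p_T)$ be the table and $e_x\in\R^d$ the embedding of token $x$. Set $h_t^{(0)}=e_{x_t}+p_t$. Each of the $L$ layers has the form
\begin{equation}\label{eq:layer}
h_t^{(\ell+1)}=h_t+f(h_t)+\sum_{\text{heads}}
\frac{\sum_{s\le t}e^{a(h_t,h_s)}\,v(h_s)}{\sum_{s\le t}e^{a(h_t,h_s)}},
\qquad h=h^{(\ell)} .
\end{equation}
Each layer has its own feed-forward map $f$, and each head its own score $a$ and value $v$. A standard pre-normalized block is two such layers, the first with $f=0$ and the second with $v=0$. With $\psi$ the next-token loss, put
\[
\cL(P)=\E\sum_{t\le T}\psi(h_t^{(L)},x_{t+1}),\qquad g_t(P)=\nabla_{p_t}\cL(P).
\]
We sum over positions so that $g_t$ has order one. The \emph{positional basis} is the population version of that in \cite{SZ}:
\[
\pos_t^{(\ell)}=\E h_t^{(\ell)}-\frac1T\sum_{s\le T}\E h_s^{(\ell)} .
\]

\begin{asm}[Bounded weights]\label{asm}
For some $R\ge1$, the maps $a,v,f$ and $\nabla\psi(\cdot,x)$ extend holomorphically to arguments whose imaginary parts have norm less than $1/R$, and are bounded there by $R$.
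\end{asm}

This holds for dot-product attention, feed-forward layers with GELU, SiLU or tanh, and cross-entropy loss, all acting on $\LN(h)=h/\sqrt{1+\norm h^2}$. With this normalization $R$ depends on the norms of the weights and not on their dimensions (Section~\ref{app:weights}). No bound on $e_x$ or $p_t$ is required.

\subsection{Data and their deletion cost}

The token $x_t$ is a function of the state $Z_t$ of a stationary finite Markov chain in which every state has positive probability. Let $\Gamma$ be its kernel and $\Gamma^*$ the time reversal. Define
\begin{equation}\label{eq:A}
\theta_k=\max_{\Gamma'\in\{\Gamma,\Gamma^*\}}\max_z\,
\norm{\Gamma'^{\,k+1}(z,\cdot)-\Gamma'^{\,k}(z,\cdot)}_{\mathrm{TV}},
\qquad A=1+\sum_{k=0}^{T-1}\theta_k .
\end{equation}
We call $A$ the \emph{deletion cost}. It bounds the expected number of tokens that must be rewritten, after one token is deleted, for the shorter text to have the correct law.

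For every fixed aperiodic chain, $\theta_k$ decays geometrically and $A$ is bounded in $T$. This includes smoothed $n$-gram models and their mixtures over topics. Long memory is also allowed. Suppose a new document starts from the stationary law with probability $\beta$ at each step. The kernel becomes $\Gamma_\beta=(1-\beta)\Gamma+\beta\Pi$, where each row of $\Pi$ is that law, and
\[
\Gamma_\beta^{k+1}-\Gamma_\beta^k=(1-\beta)^k\big[\Gamma^{k+1}-\Gamma^k+\beta(\Pi-\Gamma^{k+1})\big].
\]
So $A$ increases by at most $1$, even if documents are as long as the window.

\subsection{Notation}

Fix $\delta\in(0,1/5)$. The positive constants $C,c$ may change from line to line. They depend only on $R$, $L$, $\delta$, the number of heads and the fixed parameters of the optimizer. They do not depend on $T$, $d$, the source, the step size or the number of steps. We assume $T\ge C$. For a table $Q$ we write $\norm Q_\infty=\max_t\norm{q_t}$, and for a sequence $\Delta u_t=u_{t+1}-u_t$.

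\section{Training makes the positional basis analytic}

\paragraph{A quantitative notion of smoothness.} For $B\ge1$, a sequence $(u_t)$ is \emph{$B$-smooth} on an interval $I$ if
\begin{equation}\label{eq:smooth}
\norm{\Delta^m u_t}\le\Big(\frac{Bm}{\rho}\Big)^m
\quad\text{whenever } m\ge1,\ \ \rho\ge Bm,\ \ [t-\rho,\,t+m+\rho]\subset I .
\end{equation}
These are discrete Cauchy estimates. For $\rho$ proportional to $T$, they say that $u_t$ behaves like an analytic function of $t/T$.

\subsection{Smoothness along training}

Let $I=[\delta T,T]$. The rows with $t\in I$ start at zero and follow
\begin{equation}\label{eq:train}
p_t^{k+1}=(1-\eta\lambda)\,p_t^k-\eta\,\Psi_k(g_t^0,\dots,g_t^k),\qquad 0\le\eta\lambda\le1,
\end{equation}
where $g_t^k$ is the gradient at step $k$ and $\lambda$ is the weight decay. We allow three rules. Gradient descent has $\Psi_k=g_t^k$. Momentum takes a weighted average $\hat m$ of the gradients so far. AdamW takes $\hat m/\sqrt{\hat v+\epsilon_0}$ coordinatewise, where $\hat v$ is a weighted average of their squares and $\epsilon_0>0$ is fixed. After $n$ steps the training time is $\tau=\eta n$.

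For gradient descent we also measure the stability of the run. Let $\cH_k$ be the Hessian of
\[
\cL_\lambda=\cL+\frac\lambda2\sum_t\norm{p_t}^2
\]
at step $k$, taken \emph{only in the rows of $I$}. Put
\[
\kappa_0=1,\qquad \kappa_{k+1}=\norm{\mathrm{Id}-\eta\cH_k}_{\mathrm{op}}\,\kappa_k+\eta,\qquad \kappa=\max_{k\le n}\kappa_k .
\]

\begin{thm}\label{thm:train}
Train the rows in $I$ by \eqref{eq:train} for $n$ steps. All other parameters may change in any way, provided Assumption~\ref{asm} holds at every step. Let $M=e^{C(1+\tau)}$; for gradient descent one may instead take $M=C\kappa^2$. Then the positional basis of every layer is $B$-smooth on $I$, with
\[
B=CAM^2 .
\]
Moreover, suppose each row in $I$ starts within $\sigma$ of zero and each of its gradients has error at most $\sigma\le c/M^2$. Then every positional basis is within $CM\sigma$ of a $B$-smooth sequence on $I$. Here $\kappa$ refers to the exact run with the same values of the other parameters.
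\end{thm}

Adam with its usual parameters moves each coordinate by $O(\tau)$. So if a fixed architecture is trained entirely by AdamW for a fixed time, Assumption~\ref{asm} holds automatically with $R$ independent of $T$. The second statement covers small random initialization and minibatches. By Lemma~\ref{lem:hol} and the bounded differences inequality, fresh batches of $N$ windows have error at most $C\sqrt{\log(2nT/\alpha)/N}$ throughout the run, with probability $1-\alpha$.

\paragraph{Long runs.} For fixed $R$ and $A$, the first choice of $M$ is informative up to time $c\log T$. The second can be uniform in time. Suppose $\gamma\,\mathrm{Id}\preceq\cH_k\preceq\eta^{-1}\mathrm{Id}$ from some time $\tau_0$ on. Then $\kappa\le\max(e^{C\tau_0},1/\gamma)$ for all $n$, by Lemma~\ref{lem:hess} and the recursion for $\kappa_k$. No convexity in the other weights is needed.

\subsection{Smoothness at convergence}

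The next result does not refer to an optimizer, an initialization or a training time.

\begin{thm}\label{thm:min}
Let Assumption~\ref{asm} hold and let $I\subset[\delta T,T]$ be any interval. Suppose that, as a function of the rows in $I$, the loss $\cL_\lambda$ has zero gradient and Hessian $\cH\succeq\gamma\,\mathrm{Id}$ at $P$, where $0<\gamma\le1$. If
\[
\norm{p_{t+1}-p_t}\le c\gamma^2\qquad\text{whenever } t,t+1\in I,
\]
then the positional basis of every layer is $B$-smooth on $I$ with $B=CA\gamma^{-6}$.
\end{thm}

The threshold $c\gamma^2$ does not shrink with $T$. By itself it allows a table that visits a number of orthogonal directions proportional to $T$. Optimality rules this out: at distance $\rho\ge B$ from the nearest jump or endpoint, an increment is at most $B/\rho$. A stable table therefore consists of analytic arcs separated by jumps of a definite size.

\subsection{Low rank and low frequency}

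\begin{cor}\label{cor:rank}
Let $(\pos_t)$ be $B$-smooth on $[\delta T,T]$ and let $0<\eps\le1$. There are $K\le CB\log(2B/\eps)$ and vectors $u_k,u_k'\in\R^d$ such that
\[
\Big\lVert\pos_t-\sum_{k=0}^{K}\Big(u_k\cos\frac{2\pi kt}{T}+u_k'\sin\frac{2\pi kt}{T}\Big)\Big\rVert\le\eps
\qquad\text{for } 3\delta T\le t\le(1-2\delta)T .
\]
In particular, the matrix with these rows $\pos_t$ has at most $2K+1$ singular values above $\eps\sqrt T$.
\end{cor}

The bound on $K$ involves neither the width nor the context length. On the interior of the window, \eqref{eq:smooth} also gives $T^{2m}|\langle\Delta^m\pos_t,\Delta^m\pos_s\rangle|\le(Bm/\delta)^{2m}$ for $m\le\delta T/B$. This is the interior, unnormalized form of the bound on which \cite[Theorem~1]{SZ} relies.

\section{Smoothness comes from stationarity}\label{sec:why}

\begin{center}
\emph{On stationary data, training can tell how many positions lie on each side of a row,\\ but not which ones were deleted.}
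\end{center}

Hold the other weights to their actual trajectory and retrain the table in a shorter window. A trained row then depends only on the numbers $n_-$ and $n_+$ of rows before and after it. Its $q$-th differences in $(n_-,n_+)$ are alternating sums over the deletion of $q$ positions, and we are free to place those positions about $T/q$ apart.

We replace each deletion indicator by a complex variable. The main estimate, Lemma~\ref{lem:del}, shows that gradients barely change even when these variables have size $cT/(AM^2q)$. The whole training run is therefore holomorphic on a large polydisc, and Cauchy's inequality bounds the alternating sum. An algebraic identity converts this into a bound at fixed window length.

\paragraph{Out-of-distribution data.} The source used to compute $\pos_t$ need not be the training source. Both theorems hold with $A$ equal to the larger of the two deletion costs. Independent random tokens have $A\le2$, which matches the persistence of the curve on such inputs in \cite{SZ}.

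\paragraph{Arithmetic.} Song and Zhong saw a fractured basis on an addition task and suggested that smoothness reflects the nature of language. In our setting the linguistic content is immaterial. Concatenate independent addition problems of bounded size, whose lengths have greatest common divisor one, and crop the stream at random. This is a stationary aperiodic chain, with state the current problem and the offset in it. Theorem~\ref{thm:train} then gives a smooth basis for long windows. Their experiment instead used a window the size of one problem.

\subsection{The rate and the hypotheses cannot be dropped}\label{sec:sharp}

\paragraph{The growth in $m$ is optimal.} Take $d=1$, a constant source with $e=0$, and one layer with $a=f=0$ and $v=\LN$. Use the cross-entropy $\psi(h)=\log(1+e^{-2\LN(h)})$. One gradient step from zero gives
\[
p_t=\eta\Big(1+\sum_{s=t}^T\frac1s\Big),\qquad
|\Delta^mp_t|=\frac{\eta\,(m-1)!}{t(t+1)\cdots(t+m-1)} .
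\]
The curve has size of order $\eta$, and the factor $m$ in \eqref{eq:smooth} cannot be replaced by $o(m)$.

\paragraph{Unstable runs can jump at time $\log T$.} Continue this run with $\eta=1/2$, $\lambda=0$, $v=0$ and $\psi=\cos$, which Assumption~\ref{asm} permits. For $t=\lfloor T/2\rfloor$, reset $e$ once to $-(p_t+p_{t+1})/2$. Each state now follows $h\mapsto h+\frac12\sin h$. The states at $t$ and $t+1$ start at $\pm1/(4t)$ and pass $\pm1$ after $O(\log T)$ steps. All states start at nonzero rationals, so they converge to odd multiples of $\pi$. The limit has $\cH=\mathrm{Id}$ and a jump. Thus, under Assumption~\ref{asm}, the exponential dependence on $\tau$ in Theorem~\ref{thm:train} and the jump condition in Theorem~\ref{thm:min} are both necessary.

\paragraph{Aligned data give a rough table at once.} Let every window contain the same string. Take $v=f=0$, $e_x=0$ and output logits $\LN(h)$. One gradient step makes $p_t$ equal to $\eta$ times the one-hot vector of $x_{t+1}$, minus a constant. The table copies the string.

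\paragraph{Stationarity alone is not enough.} Let $e_{x_t}$ alternate between $+1$ and $-1$ with random phase, so that $A=T+1$, and take $P=0$. Use a layer with $a=f=0$, $v=\LN$, followed by one with $v=0$, $f=\cos$. Then $\E h_t^{(2)}=\cos\big(1+\mathbf 1\{t\text{ odd}\}/(\sqrt2\,t)\big)$. Its differences of every order are at least $c/T$ in absolute value.

\section{Related work}

Low-dimensional and nearly Toeplitz structure in learned tables was reported in \cite{WC,WH}. Song and Zhong \cite{SZ} found it in the intermediate layers, and \cite{Hoog} followed its emergence during training.

The closest theory is that of Cirrincione \cite{Cirr}. In a linearized regime, he relates distances between learned rows to distances between the token marginals at those positions. For stationary data these marginals all coincide. Karkada et al.\ \cite{Kark} derive Fourier geometry in word embeddings from translation symmetry of co-occurrence statistics. Analyses of gradient descent such as \cite{JSL,NDL} show how simplified shallow models learn positional attention patterns. Chowdhury \cite{Chow} computes positional influence at initialization from powers of the Ces\`aro matrix, and the harmonic sum in our first example is a simple instance of that calculation. We know of no earlier proof of higher-order smoothness or exponential spectral decay for the trained table of a deep transformer.

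Treating masked attention as a map on weighted tokens is standard \cite{CAP}. Furuya, de Hoop and Peyr\'e \cite{FHP} supply the position $t/T$ and assume regular inputs to obtain results uniform in length. Here the tokens are rough and regularity is the conclusion. Obtaining analyticity in space from analytic dependence on an auxiliary parameter is the idea of Angenent's parameter trick for parabolic equations \cite{Ang}. Our proof can be read as a discrete counterpart, with deletions in place of changes of variable. We also use maximal coupling \cite{Grif} and the B\'ezout identity familiar from the construction of wavelets \cite{Daub}.

\section{Limitations}

Assumption~\ref{asm} bounds the attention scores, and our constants grow at least exponentially with that bound. The results therefore describe attention that is spread over many tokens. They do not cover the sharp previous-token heads of a fully trained GPT-2, and they do not predict the numerical rank at $T=512$.

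We treat learned absolute embeddings and exclude a fixed fraction of positions at each end. We prove that few low frequencies suffice, but not that each principal component is a single sinusoid. The near-orthogonality of the positional and context bases, the other main question of \cite{SZ}, remains open.

\begin{thebibliography}{99}\small
\bibitem{SZ} J.~Song and Y.~Zhong. Uncovering hidden geometry in Transformers via disentangling position and context. arXiv:2310.04861, 2023.
\bibitem{WC} Y.-A.~Wang and Y.-N.~Chen. What do position embeddings learn? arXiv:2010.04903, 2020.
\bibitem{WH} U.~Wennberg and G.~E.~Henter. The case for translation-invariant self-attention in transformer-based language models. arXiv:2106.01950, 2021.
\bibitem{Hoog} J.~Hoogland et al. Loss landscape degeneracy and stagewise development in transformers. arXiv:2402.02364, 2024.
\bibitem{Cirr} G.~Cirrincione. On the geometry of positional encodings in transformers. arXiv:2604.05217, 2026.
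\bibitem{Kark} D.~Karkada, D.~J.~Korchinski, A.~Nava, M.~Wyart and Y.~Bahri. Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029, 2026.
\bibitem{JSL} S.~Jelassi, M.~Sander and Y.~Li. Vision transformers provably learn spatial structure. NeurIPS, 2022.
\bibitem{NDL} E.~Nichani, A.~Damian and J.~D.~Lee. How transformers learn causal structure with gradient descent. ICML, 2024.
\bibitem{Chow} B.~D.~Chowdhury. Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123, 2026.
\bibitem{CAP} V.~Castin, P.~Ablin and G.~Peyr\'e. How smooth is attention? ICML, 2024.
\bibitem{FHP} T.~Furuya, M.~V.~de Hoop and G.~Peyr\'e. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
\bibitem{Ang} S.~B.~Angenent. Nonlinear analytic semiflows. \emph{Proc.\ Roy.\ Soc.\ Edinburgh A} 115, 1990.
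\bibitem{Grif} D.~Griffeath. A maximal coupling for Markov chains. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 31, 1975.
\bibitem{Daub} I.~Daubechies. Orthonormal bases of compactly supported wavelets. \emph{Comm.\ Pure Appl.\ Math.} 41, 1988.
\end{thebibliography}

\appendix
\section{Proofs}

Inner products and transposes of complex vectors are bilinear, while norms are Hermitian. We use Cauchy's estimates for holomorphic maps between normed spaces, whose constants do not depend on dimension. Put $t_0=\lceil\delta T\rceil-1\ge\delta T/2$.

\subsection{Transformers with complex token weights}\label{app:weights}

\paragraph{Standard layers satisfy Assumption~\ref{asm}.} If $\norm{\Im h}\le1/2$, then $\operatorname{Re}(1+h^\top h)\ge\frac12+\norm h^2$. So $h/\sqrt{1+h^\top h}$ is holomorphic and bounded by $1$ there. By Cauchy's estimate, $\norm{\Im\LN(h)}\le4\norm{\Im h}$ when $\norm{\Im h}\le1/4$. Suppose the weight matrices have bounded operator norms and the biases have bounded norms. Then scores, values and preactivations are bounded, and their imaginary parts are small on a thin enough tube. A real-analytic activation vanishing at zero is $O(|z|)$ near any bounded real interval, which bounds $f$. Finally, the softmax of logits with imaginary parts at most $\pi/3$ has $\ell_1$ norm at most $2$. This bounds $\nabla\psi$ when the output embeddings have bounded norms.

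\paragraph{Weighted windows.} Consider an ordered list of \emph{particles} $i$, each with an input $h_i^{(0)}$, a state $Z_i$ and a weight $w_i$. In \eqref{eq:layer}, replace the output of each head by
\[
o_i=\sum_{j\le i}w_j\alpha_{ij}v(h_j),\qquad
\alpha_{ij}=\frac{e^{a(h_i,h_j)}}{\sum_{k\le i}w_ke^{a(h_i,h_k)}} .
\]
Let $\bar\psi(h,z)=\E[\psi(h,x_{t+1})\mid Z_t=z]$. The gradient of $\sum_iw_i\bar\psi(h_i^{(L)},Z_i)$ in $h_j^{(\ell)}$ is $w_jb_j^{(\ell)}$, where $b_j^{(L)}=\nabla\bar\psi(h_j^{(L)},Z_j)$ and, with $h=h^{(\ell)}$ and $b=b^{(\ell+1)}$,
\begin{align}
b_j^{(\ell)}=b_j+Df(h_j)^\top b_j+\sum_{\text{heads}}\Big[&\sum_{i\le j}w_i\alpha_{ji}\langle v(h_i)-o_j,b_j\rangle\nabla_1a(h_j,h_i)\notag\\
&+\sum_{i\ge j}w_i\alpha_{ij}\big(Dv(h_j)^\top b_i+\langle v(h_j)-o_i,b_i\rangle\nabla_2a(h_i,h_j)\big)\Big].\label{eq:back}
\end{align}
These formulas define $h$ and $b$ for complex inputs and weights. A particle of weight zero has no effect on the others. For an ordinary window, the Markov property gives $g_t=\E b_t^{(0)}$.

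\begin{lem}\label{lem:hol}
There is $c_0\ge c$ with the following property. Let $\bar w_i\ge0$ satisfy $\bar w_i=1$ for $i\le t_0$ and $\sum_i\bar w_i\le T$. On the set where
\[
\max_i\norm{\Im h_i^{(0)}}<c_0,\qquad w_i=1\ \ (i\le t_0),\qquad \sum_i|w_i-\bar w_i|<c_0T,
\]
the vectors $h_j^{(\ell)}-h_j^{(0)}$ and $b_j^{(\ell)}$ with $j>t_0$ are holomorphic and bounded by $C$.
\end{lem}

\begin{proof}
Compare with the real window that has inputs $\operatorname{Re}h_i^{(0)}$ and weights $\bar w$. Put $m_i=\sum_{j\le i}\bar w_j$. Then $\sum_{j\le i}|w_j-\bar w_j|\le2c_0m_i/\delta$ for every $i$.

Suppose the states entering a layer differ from the real ones by at most $\eps\le1/(2R)$. By Cauchy's estimate, $a,v,f$ have bounded derivatives on this region. So the numerator and denominator of $o_i$ differ from the real ones by at most $C(\eps+c_0)m_i$. The real denominator is at least $e^{-R}m_i$, and the real numerator is at most $Cm_i$. If $\eps+c_0$ is small, it follows that $|\alpha_{ij}|\le C/m_i$ and that the outgoing states differ by at most $C(\eps+c_0)$. Start from $\eps=c_0$, and choose $c_0$ so that this applies to all $L$ layers. This proves the claim for $h$.

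For $j>t_0$, every $\alpha$ in \eqref{eq:back} is at most $C/T$, and only $b_i$ with $i\ge j$ occur. Since $\sum_i|w_i|\le2T$, each layer multiplies $\max_{j>t_0}\norm{b_j}$ by at most $C$.
\end{proof}

From now on $I\subset[\delta T,T]$, rows outside $I$ are real and held fixed, and $g=(g_t)_{t\in I}$. By Lemma~\ref{lem:hol}, $g$ and its first two derivatives are bounded by $C$ in the norm $\norm\cdot_\infty$ when $\norm{\Im P}_\infty\le c_0/2$.

\begin{lem}\label{lem:hess}
For real $P$ and distinct $s,t\in I$, we have $\norm{\partial g_t/\partial p_s}_{\mathrm{op}}\le C/T$. Consequently $\norm{Dg}_{\mathrm{op}}\le C$.
\end{lem}

\begin{proof}
Replace particle $s$ by two particles with the same state, rows $p_s$ and $p_s+u$, and weights $1-\zeta$ and $\zeta$. For complex $\norm u<c_0$ and $|\zeta|<c_0T/2$, the vector $b_t^{(0)}$ is holomorphic and bounded. Its values at $\zeta=0$ and $\zeta=1$ therefore differ by at most $C/T$. Apply Cauchy's estimate in $u$ and take expectations. The diagonal blocks are bounded by $C$, which gives the last claim.
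\end{proof}

\subsection{Deleting separated positions}

Let $\cS\subset I$ be a set of $q$ positions, called \emph{sites}, that are congruent modulo $D$ and satisfy $\min\cS\ge\delta T+qD$. In particular $qD\le T$.

For $S\subset\cS$ and $s\in I$, remove the rows $S\setminus\{s\}$ from $P$ and run the transformer on a stationary window of the resulting length. Let $F_s(P,S)$ be the gradient of its loss $\cL$ in the row $p_s$. Let $\hat F_s(P,S)$ be the mean of $h^{(\ell)}-h^{(0)}$ at that row, under the source used for evaluation. Identify $S$ with its indicator vector and extend both functions multilinearly to $z\in\mathbb C^{\cS}$. Note that $F(P,0)=g(P)$.

\begin{lem}\label{lem:del}
If $\norm{\Im P}_\infty<c_0$ and $\max_j|z_j|\le r\le cD/A$, then for all $s\in I$,
\[
\norm{F_s(P,z)-F_s(P,0)}+\norm{\hat F_s(P,z)-\hat F_s(P,0)}\le CrA/D .
\]
\end{lem}

\begin{proof}
We treat $F_s$. For $\hat F_s$, replace $b_s^{(0)}$ by $h_s^{(\ell)}-h_s^{(0)}$ below. Write
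\[
F_s(P,z)=\sum_{S\subset\cS}\partial_S\prod_{j\in S}z_j,\qquad
\partial_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F_s(P,S').
\]
If $s\in S$, then $\partial_S=0$. Fix $S$ with $s\notin S$.

\emph{Step 1: blocks.} Keep the original numbering of positions. Draw the state at $s$ from the stationary law and generate the other states outward from $s$, using $\Gamma$ to the right and $\Gamma^*$ to the left. A deleted position repeats the preceding state and carries no particle. The kept positions then have the correct stationary law.

The \emph{block} of $j\in S$ starts at $j$ and runs outward, stopping just before the next site of $S$. If there is no such site, it has length $qD$. States generated beyond $T$ are discarded. The blocks are disjoint, avoid $s$, and lie after $t_0$. Their lengths $l_j$ are multiples of $D$ and at most $T$.

\emph{Step 2: coupling.} Condition on the state $y$ that precedes block $j$, and let $\Gamma'$ be the kernel on that side. The states in the block form a $\Gamma'$-chain. Its first state has law $\Gamma'(y,\cdot)$ if $j$ is kept, and equals $y$ if $j$ is deleted. The maximal coupling theorem \cite{Grif} states that two chains with the same kernel can be coupled so that, for every $i$, the probability that they differ at some time $\ge i$ equals the total variation distance of their laws at time $i$. Couple the two versions in this way. Let $N_j$ be the last index in the block at which they differ, or $0$ if there is none. Then $\Pr(N_j\ge i)\le\theta_{i-1}$, so uniformly in $y$,
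\begin{equation}\label{eq:coup}
\E(N_j+1)\le A,\qquad \Pr(N_j=l_j)\le\theta_{l_j-1}.
\end{equation}

The sum $\partial_S$ is an iterated integral of $b_s^{(0)}$ in which each block contributes its deleted law minus its kept law. Split this difference into three terms. The \emph{good} term is the difference of the two coupled versions on the event $N_j<l_j$. The two \emph{bad} terms are the single versions, with their signs, on the event $N_j=l_j$. In the good term both versions end in the same state, so everything farther out can be generated once for both. Expand the product over blocks. In a term with good set $G\subset S$, the integrand is the alternating sum of $b_s^{(0)}$ over the $2^{|G|}$ choices of versions, with all other particles fixed.

\emph{Step 3: the alternating sum.} The two versions of a good block agree after their first $N_j+1$ positions. On those positions, list the particles of both versions in order of position. Give weight $\zeta_j$ to those of the deleted version and $1-\zeta_j$ to those of the kept version. For $\zeta\in[0,1]^G$ these weights can serve as $\bar w$ in Lemma~\ref{lem:hol}. Hence $b_s^{(0)}$ is holomorphic and bounded on the polydisc around $\zeta$ with radii $c_0T/(4|G|(N_j+1))$.

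The alternating sum is the integral of the mixed derivative in $(\zeta_j)_{j\in G}$ over $[0,1]^G$. By Cauchy's estimate it is at most $C\prod_{j\in G}\big(C|G|(N_j+1)/T\big)$. Integrate the blocks from the outside inward, using \eqref{eq:coup}. With $0^0=1$, this gives
\begin{equation}\label{eq:dS}
\norm{\partial_S}\le C\sum_{G\subset S}\Big(\frac{CA|G|}{T}\Big)^{|G|}\prod_{j\in S\setminus G}2\theta_{l_j-1}.
\end{equation}

\emph{Step 4: summation.} We multiply \eqref{eq:dS} by $r^{|S|}$ and sum over nonempty $S$. Markov kernels contract total variation, so $\theta_k$ is nonincreasing. Therefore
\begin{equation}\label{eq:theta}
\sum_{1\le i\le T/D}\theta_{iD-1}\le A/D,\qquad q\,\theta_{qD-1}\le A/D .
\end{equation}
Fix $G$, of size $k$. The bad sites form $k+2$ possibly empty lists, running inward from each good site and from each end of the window. Each successive member of a list is determined by its block length. The exception is an outermost site, which has block length $qD$ and at most $q$ possible locations. By \eqref{eq:theta}, the sum over one list is at most $\sum_{i\ge0}(2rA/D)^i$. The sum over the sets $G$ of size $k$ contributes
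\[
\binom qk\Big(\frac{CrAk}{T}\Big)^k\le\Big(\frac{eCrAq}{T}\Big)^k\le\Big(\frac{eCrA}{D}\Big)^k .
\]
Let $x=C'rA/D$ with $C'=\max(2,eC)$. We may assume $x\le1/4$. Removing the term $S=\emptyset$, we obtain
\[
\sum_{S\ne\emptyset}r^{|S|}\norm{\partial_S}\le C\Big[\sum_{k\ge0}\frac{x^k}{(1-x)^{k+2}}-1\Big]
=C\Big[\frac1{(1-x)(1-2x)}-1\Big]\le Cx .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:main}

In all comparison runs, the parameters other than the rows in $I$ take at each step the values they had in the actual run. Write $g^k(\cdot)$ and $F^k(\cdot,z)$ for the resulting maps at step $k$, and $P^k$ for the exact run \eqref{eq:train}.

\begin{lem}\label{lem:stab}
Let $\eps\le c/M^2$. Suppose a complex run $\tilde P^k$ starts within $\eps$ of $P^0$ and uses the gradients $g^k(\tilde P^k)+E^k$. Suppose $\norm{E^k}_\infty\le\eps$ whenever $\norm{\tilde P^k-P^k}_\infty\le c_0/2$. Then the run is well defined, and $\norm{\tilde P^k-P^k}_\infty\le M\eps\le c_0/2$ for all $k\le n$.
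\end{lem}

\begin{proof}
Put $Q^k=\tilde P^k-P^k$. The real gradients are bounded by $C$. Within distance $c$ of such a history, in the maximum norm over steps, each $\Psi_k$ is holomorphic and bounded. For AdamW this holds because every coordinate of $\hat v+\epsilon_0$ has real part at least $\epsilon_0/2$. So $\Psi_k$ is $C$-Lipschitz on a smaller neighborhood, uniformly in $k$. Then $y_k=\eps+\max_{j\le k}\norm{Q^j}_\infty$ satisfies $y_{k+1}\le(1+C\eta)y_k$ as long as $y_k\le c$. This proves the lemma for $M=e^{C(1+\tau)}$.

For gradient descent, Taylor's formula gives
\[
Q^{k+1}=(\mathrm{Id}-\eta\cH_k)Q^k+\eta\tilde E^k,\qquad
\norm{\tilde E^k}_\infty\le\eps+C\norm{Q^k}_\infty^2 .
\]
Suppose $\norm{\tilde E^j}_\infty\le2\eps$ for all $j<k$. The definition of $\kappa$ gives $T^{-1/2}\norm{Q^j}_F\le2\kappa\eps$ for $j\le k$. A diagonal block has operator norm at most that of the whole matrix. By Lemma~\ref{lem:hess} and Cauchy--Schwarz, each row therefore satisfies
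\[
\norm{q_t^{j+1}}\le\norm{\mathrm{Id}-\eta\cH_j}_{\mathrm{op}}\norm{q_t^j}+\eta(2\eps+C\kappa\eps)\qquad(j<k).
\]
Hence $\norm{Q^k}_\infty\le C\kappa^2\eps=M\eps$. Then $\norm{\tilde E^k}_\infty\le\eps+CM^2\eps^2\le2\eps$, which closes the induction.
\end{proof}

\paragraph{Shorter runs.} Replace the rows in $I$ by $n_-+1+n_+$ rows, no more than there were before, and train them from zero by \eqref{eq:train}. Let $\varphi(n_-,n_+)$ be the mean of $h^{(\ell)}$, after $n$ steps, at the row that has $n_-$ of these rows before it and $n_+$ after it. The actual run gives $\varphi$ on the top diagonal, where $n_-+n_+$ is largest. We label the points of that diagonal by their positions $t$. Define
\[
U\varphi(n_-,n_+)=\varphi(n_--1,n_+),\qquad V\varphi(n_-,n_+)=\varphi(n_-,n_+-1).
\]
We claim that, for some $B_0=CAM^2$ and $q=i+j\ge1$,
\begin{equation}\label{eq:mixed}
\norm{(1-U)^i(1-V)^j\varphi\,(t)}\le C\Big(\frac{B_0q}{\rho}\Big)^q
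\quad\text{if }\rho\ge B_0q\text{ and }[t-\rho,t+\rho]\subset I .
\end{equation}

\paragraph{Proof of the claim.} Let $D=\lfloor\rho/(4q)\rfloor$ and take the sites
\begin{equation}\label{eq:sites}
\cS=\{t-D,\dots,t-iD\}\cup\{t+D,\dots,t+jD\}.
\end{equation}
They meet the conditions of Lemma~\ref{lem:del}. Choose $r=cD/(AM^2)$, so that the error in that lemma is small enough for Lemma~\ref{lem:stab}. For a suitable $B_0$ we have $r\ge2\rho/(B_0q)\ge2$.

For $\max_{j'}|z_{j'}|<r$, run \eqref{eq:train} from zero with $F^k(\cdot,z)$ in place of $g^k$. By Lemmas~\ref{lem:del} and~\ref{lem:stab}, the result $\tilde P(z)$ is within $c_0/2$ of $P^n$. It is holomorphic in $z$, being a composition of holomorphic maps. By Lemmas~\ref{lem:hol} and~\ref{lem:del}, the function
\[
\Phi(z)=\tilde p_t(z)-p_t^n+\hat F_t(\tilde P(z),z)
\]
is holomorphic and bounded by $C$.

Let $z$ be the indicator of $S$. The gradients of the rows outside $S$ do not involve the rows in $S$, so the rows outside $S$ perform exactly the shorter run. Suppose $S$ has $i'$ sites to the left of $t$ and $j'$ to the right. Then
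\[
\Phi(z)=U^{i'}V^{j'}\varphi\,(t)-p_t^n-\E e_{x_1}.
\]
So the left side of \eqref{eq:mixed} is the norm of the alternating sum of $\Phi$ over $\{0,1\}^{\cS}$. This sum is the integral of the mixed derivative over $[0,1]^{\cS}$. Cauchy's estimate bounds it by $C(r-1)^{-q}\le C(2/r)^q$, which proves \eqref{eq:mixed}.

\paragraph{Returning to fixed length.} The operator $J=U^{-1}V$ moves from $t$ to $t+1$ along the top diagonal, so $\Delta^m\pos_t^{(\ell)}=(J-1)^m\varphi\,(t)$. Expanding $1=(u+(1-u))^{2m-1}$ gives
\[
1=u^m\Lambda_1(u)+(1-u)^m\Lambda_2(u),
\]
where $\Lambda_1,\Lambda_2$ are combinations of the polynomials $u^k(1-u)^{m-1-k}$. Their coefficients are nonnegative and total $2^{2m-1}$. Therefore
\[
(J-1)^m=(V-U)^m\Lambda_1(U)+(J-1)^m(1-U)^m\Lambda_2(U).
\]
Substitute $V-U=(1-U)-(1-V)$, and expand $\Lambda_1,\Lambda_2$ in powers of $1-U$. The right side becomes a combination of the operators
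\[
J^k(1-U)^i(1-V)^j,\qquad 0\le k\le m,\quad m\le i+j<2m,
\]
whose coefficients have absolute sum at most $2^m\cdot2^{2m-1}\cdot2^{m-1}\le16^m$.

Let $[t-\rho,t+m+\rho]\subset I$ and $\rho\ge2B_0m$. Applying \eqref{eq:mixed} at the points $t+k$ gives
\[
\norm{\Delta^m\pos_t^{(\ell)}}\le C\,16^m(2B_0m/\rho)^m .
\]
This is \eqref{eq:smooth} with $B=32CB_0$.

For the second statement, Lemma~\ref{lem:stab} puts the noisy table within $M\sigma$ of the exact one. By Lemma~\ref{lem:hol} and Cauchy's estimate, their mean hidden states on $I$ differ by at most $CM\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:min}}

We replace the shorter runs by nearby critical points of the shorter windows. The new task is to show that these depend only on the number of deleted rows.

\paragraph{Inverting the Hessian.} If $\cH Q=E$, then $T^{-1/2}\norm Q_F\le\norm E_\infty/\gamma$. Each diagonal block of $\cH$ is at least $\gamma\,\mathrm{Id}$, so Lemma~\ref{lem:hess} gives $\gamma\norm{q_t}\le\norm E_\infty+CT^{-1/2}\norm Q_F$. Thus $\norm Q_\infty\le M\norm E_\infty$, where now $M=C\gamma^{-2}$. The same argument applies to the restriction of $\cH$ to any subset of the rows.

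\paragraph{Nearby critical points.} Put $r_0=c/M$ and $\eps=r_0/(4M)$. Choose the sites \eqref{eq:sites} and $r=cD/(AM^2)$ so that the error in Lemma~\ref{lem:del} is at most $\eps$. Since $\lambda P+g(P)=0$ on $I$, the equation $\lambda(P+Q)+F(P+Q,z)=0$ is equivalent to
\begin{equation}\label{eq:fix}
\cH Q=E(Q,z),\qquad E(Q,z):=g(P)+Dg(P)Q-F(P+Q,z).
\end{equation}
We have $\norm{E(0,z)}_\infty\le\eps$. By Cauchy's estimate, $E(\cdot,z)$ is Lipschitz on $\norm Q_\infty\le r_0$ with constant $C(\eps+r_0)\le1/(2M)$. So $\cH^{-1}E(\cdot,z)$ is a contraction of that ball. Its fixed point satisfies $\norm{Q(z)}_\infty\le2M\eps=r_0/2$. It is holomorphic in $z$, as a uniform limit of iterates.

Let $P\setminus S$ denote $P$ with the rows $S$ removed. When $z$ is the indicator of $S$, the kept rows of $P+Q(z)$ form a table $P^S$ within $r_0/2$ of $P\setminus S$. It is critical for the shorter window in the remaining rows of $I$.

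It is the only such table within $r_0$ of $P\setminus S$. Indeed, given two, extend both by the rows $p_s$, $s\in S$, and subtract the equations \eqref{eq:fix} on the kept rows. The bound for the restricted Hessian shows that their distance is at most half of itself.

\paragraph{Independence of the deleted set.} Let $S$ and $S'$ have the same size $k$; they may come from different choices of \eqref{eq:sites}. Suppose both lie in an interval on which $\norm{\Delta p_s}\le\omega$. Corresponding rows of $P\setminus S$ and $P\setminus S'$ are either the same row of $P$, or lie in that interval at most $k$ positions apart. So the two tables are within $k\omega$. By uniqueness,
\begin{equation}\label{eq:same}
P^S=P^{S'}\qquad\text{if } k\omega\le r_0/2 .
\end{equation}

Fix $t,m,\rho$ as in \eqref{eq:smooth}. Section~\ref{app:main} uses only sets of size $k<2m$ inside $[t-\rho/4,\,t+m+\rho/4]$. If \eqref{eq:same} applies to all of them, the tables $P^S$ define a single function $\varphi(n_-,n_+)$ at all the points needed. The proof of \eqref{eq:mixed} and the return to fixed length then apply with $\tilde P(z)=P+Q(z)$. They give
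\begin{equation}\label{eq:B1}
\norm{\Delta^m\pos_t^{(\ell)}}\le(B_1m/\rho)^m\qquad\text{for }\rho\ge B_1m,\quad B_1=CAM^2 .
\end{equation}

For $m=1$ we need only $\omega\le r_0/2$, which is the hypothesis of the theorem. So \eqref{eq:B1} holds for $m=1$. For general $m$, apply this case with $\ell=0$ and with $\rho/2$ in place of $\rho$. On $[t-\rho/4,\,t+m+\rho/4]$ it gives $\omega\le2B_1/\rho$. Hence \eqref{eq:same} applies as soon as $\rho\ge8B_1m/r_0$. The theorem follows with $B=8B_1/r_0=CA\gamma^{-6}$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Let $m\ge2$ and $K=\lceil9Bm/\delta\rceil$. If $\delta T<2Bm$, then $K>T$ and the discrete Fourier expansion is exact. So assume $\delta T\ge2Bm$.

Let $I_0=[3\delta T,(1-2\delta)T]$. Convolve the indicator of its $\delta T/4$-neighborhood with $m$ copies of the uniform law on the integers of absolute value at most $\delta T/(4m)$. The result $\chi$ equals $1$ on $I_0$ and vanishes at distance more than $\delta T/2$ from it. It satisfies $|\Delta^j\chi|\le(8m/(\delta T))^j$ for $j\le m$.

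Fix $s\in I_0$ and extend $y_t=\chi_t(\pos_t-\pos_s)$ with period $T$. On $[2\delta T,(1-\delta)T]$ we may use \eqref{eq:smooth} with $\rho=\delta T$. Its first-order case gives $\norm{\pos_t-\pos_s}\le B/\delta$ there. The discrete Leibniz rule then gives
\[
\norm{\Delta^my_t}\le\frac B\delta\Big(\frac{9Bm}{\delta T}\Big)^m\qquad\text{for all }t .
\]
For $1\le|k|\le T/2$ we have $|e^{2\pi ik/T}-1|\ge4|k|/T$. So the $k$-th Fourier coefficient of $y$ has norm at most $(B/\delta)(K/(4|k|))^m$. The coefficients with $|k|>K$ sum to at most
\[
\frac B\delta\,4^{-m}\,\frac{2K}{m-1}\le CB^2\,4^{-m}.
\]
Take $m=2+\lceil\log(CB^2/\eps)\rceil$. The approximating rows span at most $2K+1$ dimensions, and the error matrix has operator norm at most $\eps\sqrt T$. \qed

\end{document}
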